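# Streaming Robust PCA with Noise: The Minimax Rate under Deterministic Sparse Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming robust PCA in the noisy spiked covariance model. At time $t$ we observe $x_t=Az_t+w_t+s_t\in\mathbb R^n$, where $z_t$ and the noise $w_t$ are standard Gaussian, and $s_t$ is an arbitrary deterministic vector with at most $d$ nonzero entries. Every sample may be perturbed, and the supports need not move. For incoherent low-rank $A$, bounded perturbations, $d\le c\sqrt n$ and $T\ge n$ samples, we prove that the minimax Frobenius error for $AA^\top$ is

$$\sqrt{\frac nT}+\frac d{\sqrt n}\min\Big\{1,\Big(\frac{n^d}{T}\Big)^{1/(4d-2)}\Big\}.$$

This holds up to factors polynomial in $\log T$ and in the rank, incoherence and scale parameters, which also determine $c$. Thus the error falls at the parametric rate, stalls until $T=n^d$, and then tends to zero with exponent exactly $1/(4d-2)$. For fixed $d$, rank and incoherence, this exponent is attained with $O(n)$ numbers stored during the pass. Our estimators read the stream once, but we do not claim that their final step is computationally efficient.

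## 1 Introduction

Shi and Niranjan [2017] asked whether the top eigenvector of a Gaussian stream can be found to any accuracy when every sample carries a deterministic sparse perturbation. Their samples contain no noise, and their method removes the perturbation from each sample by thresholding. The spiked covariance model of streaming PCA also contains dense noise. A perturbed entry at the noise level cannot be recognized even if the eigenvector is known, so individual samples can no longer be cleaned. One might expect the undetected entries to leave a permanent bias.

We show that the bias can be removed, and we determine how many samples this takes. The information that removes it lies in moments of order up to $2d$, and comes from the hard limit on the number of perturbed entries per sample.

### 1.1 Our Contribution

1. **The minimax rate (Theorem 3.1).** We prove matching upper and lower bounds in $n$, $d$ and $T$, up to the factors described in the abstract. The assumptions are a known noise level, an incoherent signal of rank $r$, bounded perturbations, and $d\le c\sqrt n$. With one perturbed entry per sample, the rate as $T\to\infty$ is $T^{-1/2}$. With two it is $T^{-1/6}$, and with three it is $T^{-1/10}$.
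2. **Arbitrary covariances and magnitudes (Theorem 3.6).** Suppose only that each coordinate has a bounded perturbation in a positive fraction of the samples. For any covariance with bounded diagonal, we recover all but $4d$ off-diagonal entries of each row at rate $T^{-1/(8d+2)}$. This gives consistent PCA with unknown noise variances whenever $d\le n/(30\mu^2r)$, where $\mu$ is the incoherence.
3. **Linear space (Theorem 3.7).** In the bounded model with $d,r,\mu$ fixed and $n$ large enough, $O(n)$ stored numbers suffice for the optimal exponent, at every signal-to-noise ratio.

### 1.2 Related work

**PCA:** Mitliagkas et al. [2013] analyze a streaming block power method for the noisy spiked model without perturbations. Diakonikolas et al. [2023] allow a small fraction of entire samples to be corrupted, with an error determined by that fraction.

**Robust PCA:** Noiseless recovery goes back to Chandrasekaran et al. [2011] and Candès et al. [2011]. The noisy guarantees for deterministic supports of Hsu et al. [2011] and Netrapalli et al. [2014] do not give a subspace error that vanishes as $T\to\infty$ with $n,d$ fixed. Sharper results assume random supports and signs [Chen et al., 2021], symmetric independent errors [d'Orsi et al., 2021], or outliers that are mostly large enough to detect [Narayanamurthy and Vaswani, 2018]. Kong et al. [2023] treat low-rank Gaussians with random supports. For general covariances, the cellwise bounds of Loh and Tan [2018] retain a bias proportional to the contamination rate. We know of no earlier minimax characterization for our model.

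**Mean shifts and mixtures:** If only a fraction of the samples is shifted, consistent estimation is possible, with logarithmic worst-case rates under Gaussian noise [Cai and Jin, 2010; Kotekal and Gao, 2025; Diakonikolas et al., 2026]. Li et al. [2026] study PCA under such shifts. Our use of characteristic functions comes from this literature. The exponent $1/(4k-2)$ is known for $k$-component mixtures [Heinrich and Kahn, 2018; Wu and Yang, 2020], although our perturbations may take arbitrarily many values. Moment matching with Hermite expansions is a standard lower bound method [Cai and Low, 2011; Wu and Yang, 2020]. Noise-corrected polynomials are standard in errors-in-variables fitting [Kukush et al., 2004].

## 2 Problem Setup

### 2.1 Model

For $t=1,\dots,T$ we observe

$$x_t=Az_t+w_t+s_t,\qquad z_t\sim\mathcal N(0,I_r),\quad w_t\sim\mathcal N(0,I_n),$$

with all Gaussian vectors independent. The noise level is known and has been scaled to one. The sequence $(s_t)$ is deterministic: it may depend on $A$, but not on the Gaussian draws. We estimate $L=AA^\top$ and write $\Sigma=L+I$. We take $T$ even and $T\ge n\ge3$.

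### 2.2 Notations and Assumptions

The parameters $d,r\ge1$, $\mu\ge2$, $\kappa\ge1$ and $S>0$ are known.

1. **Low-rank part:** $L$ belongs to the class $\mathcal L$ of positive semidefinite matrices of rank $r$ whose nonzero eigenvalues lie in $[1/\kappa,\kappa]$, and whose range has an orthonormal basis $U$ with $\max_i\|U^\top e_i\|_2^2\le\mu^2r/n$.
2. **Sparse part:** every $s_t$ belongs to $\mathcal S=\{s:\|s\|_0\le d,\ \|s\|_\infty\le S\}$.

As in Shi and Niranjan [2017], a coordinate may be perturbed in every sample. Some restriction on magnitudes is then needed, since otherwise that coordinate can be erased.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and largest-entry norms. The projection onto the range of $L$ is $\Pi_L$. We write $Pf=\int f\,dP$ and $\Theta=2r\mu\kappa(S+1/S)$. The letter $C$ denotes an absolute constant, and $K$ denotes a quantity at most $(\Theta\log T)^C$. Both may change from line to line. Whenever $d\le C\log T$, polynomial factors in $d$ are absorbed into $K$. This includes the case $T\ge n^d$.

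For a symmetric matrix $\Sigma$, define an operator on polynomials by

$$\mathcal H_\Sigma=\exp\Big(-\tfrac12\sum_{i,l}\Sigma_{il}\partial_i\partial_l\Big).$$

If $g\sim\mathcal N(0,\Sigma)$, then $\mathbb E(\mathcal H_\Sigma f)(s+g)=f(s)$. For a candidate $L'$, put

$$E_{L'}f=\frac2T\sum_{t>T/2}(\mathcal H_{L'+I}f)(x_t).$$

### 2.3 Algorithm

The first half of the stream gives a pilot $\tilde L\in\mathcal L$, with orthonormal basis $\tilde U$. The second half is used to test candidates.

Partition the coordinates into $M=\lceil400d\mu^2r^2\rceil$ blocks of size at most $2n/M$. We use three kinds of polynomials.

- A *gate* on a block $B$ is $Q(s)=\operatorname{dist}(s_B,V)^2$, where $V\subseteq\mathbb R^B$ is a subspace of dimension at most $2r$.
- A *probe* on $B$ is $y(s)=\sum_{l\in B\setminus X}\tilde u_ls_l$, where $\tilde u$ is a column of $\tilde U$ and $|X|\le2rd$. We identify $y$ with its coefficient vector.
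- A *test of order $j$*, for $0\le j\le d-1$, is $W(s)$ or $W(s)\,s_i\,y(s)$, where $W$ is a product of $j$ gates on distinct blocks and $y$ is a probe.

Let $K_0=(\Theta\log T)^C$ with $C$ large enough, and let $\eta=K_0/\sqrt{\beta T}$ for a failure probability $\beta$. Consider a pair $(L',P')$, with $L'\in\mathcal L$ and $P'$ a probability measure on $\mathcal S$. The pair *fits* if $\|\Pi_{L'}-\Pi_{\tilde L}\|_2\le1/10$ and

$$|E_{L'}f-P'f|\le\eta_j:=\eta\,(K_0\sqrt n)^j\quad\text{for every test $f$ of order } j\le d-1.\tag{1}$$

**Algorithm 1** Gated Method of Moments

1. Accumulate $\hat\Sigma=\frac2T\sum_{t\le T/2}x_tx_t^\top$.
2. Let $\tilde L$ minimize $\|\hat\Sigma-I-L'\|_F$ over $L'\in\mathcal L$.
3. If $T\le n^d$, return $\hat L=\tilde L$.
4. Accumulate the moments of degree at most $2d$ of the remaining samples.
5. With $\beta=0.01$, return the matrix $\hat L$ of any pair that fits. If none fits, return $\tilde L$.

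**Remark 2.1.** Algorithm 1 stores $n^{O(d)}$ numbers, independently of $T$. Steps 2 and 5 are nonconvex searches, and we do not bound their cost.

## 3 Analysis

We state the main result and its components here. The component proofs are in the appendix. Define

$$\psi=\min\big\{1,(n^d/T)^{1/(4d-2)}\big\},\qquad \mathcal R=\sqrt{n/T}+\psi\,d/\sqrt n .$$

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose the assumptions of Section 2.2 hold and $1\le d\le\sqrt n/\Theta^{C_0}$.*

1. *With probability at least $0.9$, Algorithm 1 satisfies $\|\hat L-L\|_F\le K\mathcal R$.*
2. *For every estimator, even with unlimited time and memory, there are $L\in\mathcal L$ and $s_1,\dots,s_T\in\mathcal S$ for which $\|\hat L-L\|_F\ge\mathcal R/K$ with probability at least $1/3$.*

*The same bounds hold for estimating $\Pi_L$.*

**Proof outline:** Suppose two candidates disagree by $\delta$ about the covariance between coordinate $i$ and a probe. Under one of them, the perturbation must account for the disagreement by hitting both $i$ and the probe's block. We reweight the data by a gate on that block which is blind to the difference between the candidates. The disagreement survives this reweighting, so the perturbation must also hit a second block, then a third, and so on. Each gate multiplies the signal by at least about $n\delta^2$ and the sampling error by about $\sqrt n$. After $d-1$ gates, the perturbation would need $d+1$ nonzero entries. In the range $T>n^d$ this gives $\delta(n\delta^2)^{d-1}\lesssim\sqrt{n^{d-1}/T}$. A construction from Padé approximants shows that this is tight.

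### 3.1 Accuracy of the Pilot

**Theorem 3.2.** *With probability at least $0.95$, $\|\tilde L-L\|_F\le\Theta^C(\sqrt{n/T}+d/\sqrt n)$.*

### 3.2 Concentration of the Tests

**Theorem 3.3.** *Let $T\ge n^d$ and $n\ge M$, and fix any pilot $\tilde L\in\mathcal L$. Let $P$ be the empirical law of $(s_t)_{t>T/2}$. With probability at least $1-\beta$, the pair $(L,P)$ satisfies (1).*

### 3.3 Distance between Two Fits

**Theorem 3.4.** *Let $T\ge n^d$ and $n\ge rM^2$. If $(L,P)$ and $(L',P')$ both fit, then*

$$\|L'-L\|_F\le K\Big(\sqrt n\,\eta+(\eta^2/n^{d-1})^{1/(4d-2)}\Big).$$

### 3.4 The Lower Bound

**Theorem 3.5.** *Part 2 of Theorem 3.1 holds whenever $n\ge100rd^2$. It holds even if $L=\lambda\Pi_L$ for any given $\lambda\in[1/\kappa,\kappa]$.*

*Proof of Theorem 3.1.* For $L,L'\in\mathcal L$, we have $\|\Pi_{L'}-\Pi_L\|_F\le\sqrt2\kappa\|L'-L\|_F$. If $T\le n^d$, apply Theorem 3.2. If $T\le\Theta^Cn$, every member of $\mathcal L$ has error at most $K\sqrt{n/T}$.

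Otherwise, for large enough $C$ and $C_0$, Theorem 3.2 gives $\|\Pi_{\tilde L}-\Pi_L\|_2\le1/10$, and also $n\ge rM^2$. The two halves of the stream are independent, so the true pair fits with probability at least $0.94$ by Theorem 3.3. Now apply Theorem 3.4, noting that $(n^{d-1}T)^{-1/(4d-2)}=\psi/\sqrt n$. Theorem 3.5 gives the lower bounds for both $L$ and $\Pi_L$. □

### 3.5 Arbitrary Covariances and Magnitudes

The next theorem does not use the assumptions of Section 2.2.

**Theorem 3.6.** *Let $\mathcal C$ be any class of covariance matrices with diagonal entries at most one. Let $x_t=g_t+s_t$, where the $g_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C$, and the $s_t$ are deterministic with $\|s_t\|_0\le d$. Suppose that for each $i$, $|s_{t,i}|\le S$ holds for at least $\gamma T$ values of $t$. Put*

$$\delta_T=\frac{Cd(1+S)}{\gamma^2}\Big(\frac{\log(2n/(\gamma\beta))}{T}\Big)^{1/(8d+2)}.$$

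*There is a one-pass estimator $\Sigma'\in\mathcal C$ for which the following hold with probability at least $1-\beta$.*

1. *Each row of $\Sigma'-\Sigma$ has at most $4d$ off-diagonal entries larger than $\delta_T$ in absolute value.*
2. *Suppose each member of $\mathcal C$ is a diagonal matrix plus a matrix of rank at most $r$ whose range projection has diagonal entries at most $\mu^2r/n$. If $d\le n/(30\mu^2r)$, the low-rank parts satisfy $\|L'-L\|_\infty\le6\mu^2r\,\delta_T$.*

It is essential that $s_t$ does not depend on $g_t$. Otherwise the one-sparse perturbation $s_t=-2g_{t,1}e_1$ would reverse the sign of every off-diagonal entry in the first row.

### 3.6 Linear Space

**Theorem 3.7.** *Under the assumptions of Section 2.2, there are $n_0$ and $C_1$, depending only on $d,r,\mu$, with the following property. If $n\ge n_0$, a randomized one-pass algorithm stores $C_1n$ numbers during the pass and uses $C_1n$ operations per sample. For $T\ge T_0$, with probability at least $0.9$, its output satisfies*

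$$\|\hat L-L\|_F\le C'(\log T)^C\,T^{-1/(4d-2)}.$$

*Here $C'$ and $T_0$ depend only on $n,d,r,\mu,\kappa,S$. The computation after the pass is not counted.*

## 4 Conclusion and Future Work

Under our assumptions, deterministic sparse perturbations leave no permanent bias in noisy PCA. However, for $d\ge2$, improving on the level $d/\sqrt n$ by more than the factors in $K$ takes more than $n^d$ samples. Three questions remain open. The first is the exact exponent for unknown noise or arbitrary covariance, which our results place between $1/(8d+2)$ and $1/(4d-2)$ for large $n$. The second is whether an efficient algorithm with nearly linear space attains the full rate $\mathcal R$, including its dependence on $n$. The third is to determine the logarithmic factors.

## 5 Appendix

### 5.1 Proof of Theorem 3.2

*Proof.* Let $g_t=Az_t+w_t$ and $\Delta=\tilde L-L$. With sums over $t\le T/2$, put

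$$R=\tfrac2T\sum s_ts_t^\top,\qquad X=\tfrac2T\sum g_ts_t^\top,\qquad N=\tfrac2T\sum g_tg_t^\top-\Sigma .$$

Optimality of $\tilde L$ gives $\|\Delta\|_F^2\le2\langle\Delta,R+2X+N\rangle$.

For $s\in\mathcal S$, both $\|U^\top s\|_2$ and $\|\tilde U^\top s\|_2$ are at most $dS\mu\sqrt{r/n}$. Hence

$$|\langle\Delta,R\rangle|\le\Theta^Cd^2/n,\qquad\|\Delta R^{1/2}\|_F\le\Theta^Cd/\sqrt n .$$

We may write $X=\sqrt{2/T}\,\Sigma^{1/2}GR^{1/2}$, where $G$ is an $n\times n$ standard Gaussian matrix. With probability at least $0.95$, we have $\|G\|_2\le C\sqrt n$ and $\|N\|_2\le C\kappa\sqrt{n/T}$ [Vershynin, 2010]. Since $\Delta$ has rank at most $2r$,

$$|\langle\Delta,X\rangle|\le\sqrt{4r/T}\,\|G\|_2\|\Sigma\|_2^{1/2}\|\Delta R^{1/2}\|_F,\qquad|\langle\Delta,N\rangle|\le\sqrt{2r}\,\|N\|_2\|\Delta\|_F .$$

Therefore

$$\|\Delta\|_F^2\le\Theta^C\Big(\frac{d^2}n+\frac d{\sqrt n}\sqrt{\frac nT}+\sqrt{\frac nT}\,\|\Delta\|_F\Big),$$

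which implies the claim. □

### 5.2 Proof of Theorem 3.3

*Proof.* We first bound second moments. Let $f(s)=\langle\mathsf C,s^{\otimes q}\rangle$ with $q\le2d$, and let $g\sim\mathcal N(0,\Sigma)$. Symmetrizing $\mathsf C$ does not increase its Frobenius norm. Expanding $(\mathcal H_\Sigma f)(s+g)$ into orthogonal Hermite components in $g$ gives, for $s\in\mathcal S$,

$$\mathbb E(\mathcal H_\Sigma f)(s+g)^2\le\|\mathsf C\|_F^2\sum_{a=0}^q\binom qa^2a!\,\|\Sigma\|_2^a\|s\|_2^{2(q-a)}\le\Gamma^q\|\mathsf C\|_F^2,\tag{2}$$

where $\Gamma=2d(1+\kappa)+dS^2\le K$.

Fix an order $j$. A gate is $\|s_B\|_2^2$ minus at most $2r$ squares of unit linear forms. So a test is a signed sum of at most $(2r+1)^j$ terms of the form

$$F(s)\,\langle\phi,s^{\otimes l}\rangle^2,\qquad\|\phi\|_2=1,\quad0\le l\le j .$$

Here $F$ is a product of $j-l$ factors $\|s_B\|_2^2$, possibly multiplied by $s_iy(s)$. There are at most $n^{Crd}$ pairs $(l,F)$. Each $F$ has a coefficient tensor of squared norm at most $n^{j-l}$, and the total degree is at most $2j+2$.

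For each pair, apply $\mathcal H_\Sigma$ entrywise to the $n^l\times n^l$ matrix polynomial $F(s)\,s^{\otimes l}(s^{\otimes l})^\top$. Evaluate at $x_t$, subtract the mean, and call the result $Z_t^{l,F}$. Applying (2) to each entry of $Z_t^{l,F}\phi$, and to each entry of $Z_t^{l,F}$, gives

$$\|\mathbb E(Z_t^{l,F})^2\|_2\le\Gamma^{2j+2}n^j,\qquad\mathbb E\|Z_t^{l,F}\|_F^2\le\Gamma^{2j+2}n^{2j}.$$

Let $Z_t$ be the block-diagonal matrix formed from all the pairs. By Gaussian hypercontractivity, the $L^p$ norm of $\|Z_t^{l,F}\|_F$ is at most $(p\Gamma)^{j+1}n^j$. Taking $p=Crd\log T$, we obtain

$$\big(\mathbb E\max_t\|Z_t\|_2^2\big)^{1/2}\le K^{j+1}n^j .$$

Tropp [2016] proves that independent centered symmetric matrices of dimension $N$ satisfy

$$\Big(\mathbb E\Big\|\sum_tZ_t\Big\|_2^2\Big)^{1/2}\le C\sqrt{\log2N}\,\Big\|\sum_t\mathbb EZ_t^2\Big\|_2^{1/2}+C\log(2N)\Big(\mathbb E\max_t\|Z_t\|_2^2\Big)^{1/2}.$$

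Here $\log 2N\le K$ and $n^j\le T$. So the root mean square of $\|\frac2T\sum_{t>T/2}Z_t\|_2$ is at most $K^{j+1}\sqrt{n^j/T}$. Every test of order $j$ has $|E_Lf-Pf|$ at most $(2r+1)^j$ times this norm. Markov's inequality and a union bound over the $d$ orders finish the proof. □

### 5.3 Proof of Theorem 3.4

*Proof.* Let $\Delta=L'-L$, and let $V$ be its range, so that $\dim V\le2r$. On each block $B$, use the gate $Q_B(s)=\operatorname{dist}(s_B,V_B)^2$, where $V_B=\{v_B:v\in V\}$. Let $X_B$ be the set given by Lemma 5.1 below.

Fix a column $\tilde u$ of $\tilde U$, and let $y_B$ be its probe on $B\setminus X_B$. Lemma 5.1 and the bound $\|\tilde u\|_\infty^2\le\mu^2r/n$ give

$$y_B(s)^2\le(K/n)\,Q_B(s)\qquad(s\in\mathcal S).\tag{3}$$

Any product $W$ of these gates is invariant under translation by $V$. The operator $\mathcal H_\Delta$ differentiates only along $V$, and $\mathcal H_{L'+I}=\mathcal H_{L+I}\mathcal H_\Delta$. We therefore have the exact identities

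$$E_LW=E_{L'}W,\qquad(E_L-E_{L'})(Ws_iy_B)=(\Delta y_B)_i\,E_LW.\tag{4}$$

**Step 1: a chain of gates.** Let $\epsilon_i$ be the $d$-th largest of the numbers $|(\Delta y_B)_i|$ over blocks $B$ not containing $i$. Fix a block $B_0$. Suppose that a set $I\subseteq B_0$ of size $k$ has $\epsilon_i\ge\delta>0$ for all $i\in I$. Note that $\delta\le\|\Delta\|_2\le\kappa$.

Start with $W_0=1$. Suppose $W_j$ is a product of $j\le d-1$ gates on distinct blocks other than $B_0$, and put $\omega_j=\max(PW_j,P'W_j)$. Stop if

$$\delta\omega_j\le6\kappa\eta_j.\tag{5}$$

Otherwise, each $i\in I$ has an unused block $B\ne B_0$ with $|(\Delta y_B)_i|\ge\delta$. Some such block serves a set $I'\subseteq I$ of size at least $k/M$. By (1) and (4), $E_LW_j\ge\omega_j-\eta_j$, and for $i\in I'$,

$$\delta(\omega_j-\eta_j)\le(P+P')\big(W_j|s_i||y_B|\big)+2\eta_j .$$

Since (5) fails and $\delta+2\le3\kappa$,

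$$0<\delta\omega_j/2\le(P+P')\big(W_j|s_i||y_B|\big).\tag{6}$$

The integrand is nonzero only if $s$ has nonzero entries in $j+2$ distinct blocks. Hence $j\le d-2$.

Set $W_{j+1}=W_jQ_B$. Sum (6) over $I'$, and use $\|s\|_1\le dS$, Cauchy–Schwarz and (3):

$$\frac{k\delta\omega_j}{2M}\le2dS\sqrt{\omega_j}\,\sqrt{K\omega_{j+1}/n}.$$

Thus $\omega_{j+1}\ge(nk^2\delta^2/K)\,\omega_j$.

The process must stop at some $j\le d-1$. As $\omega_0=1$, inequality (5) then gives

$$\delta\,\big(\sqrt n\,k^2\delta^2/K\big)^j\le6\kappa\eta .$$

If the quantity in parentheses is at least one, then $\delta\le6\kappa\eta$. Otherwise the inequality remains true with $j$ replaced by $d-1$. In both cases,

$$\delta\le6\kappa\eta+K\,(\eta^2/n^{d-1})^{1/(4d-2)}\,k^{-(2d-2)/(2d-1)} .$$

This bounds the $k$-th largest $\epsilon_i$ in $B_0$. For $d\ge2$, the last factor is at most $k^{-2/3}$, which is square summable. For $d=1$, the bound is $K\eta$. Summing over the $M$ blocks gives

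$$\|\epsilon\|_2\le\mathcal E:=K\Big(\sqrt n\,\eta+(\eta^2/n^{d-1})^{1/(4d-2)}\Big).$$

**Step 2: from probes to the matrix.** Fix $i$. Let $J_i$ be the union of the block containing $i$, the $d-1$ other blocks with the largest $|(\Delta y_B)_i|$, and all the sets $X_B$. By the choice of $M$ and the condition $n\ge rM^2$,

$$\|\tilde u_{J_i}\|_2^2\le\Big(\frac{2dn}M+2rdM\Big)\frac{\mu^2r}n\le\frac1{100r}.$$

The rest of $\tilde u$ is a sum of probes with $|(\Delta y_B)_i|\le\epsilon_i$. Hence

$$|(\Delta\tilde u)_i|\le M\epsilon_i+\|\Delta e_i\|_2/(10\sqrt r).$$

Taking Euclidean norms over $i$ and over the $r$ columns gives $\|\Delta\tilde U\|_F\le M\sqrt r\,\mathcal E+\|\Delta\|_F/10$.

Finally, $(I-\Pi_L)\Delta(I-\Pi_{L'})=0$, and both projections are within $1/10$ of $\tilde U\tilde U^\top$. So

$$\|\Delta\|_F\le\|\Delta\Pi_L\|_F+\|\Delta\Pi_{L'}\|_F\le2\|\Delta\tilde U\|_F+\tfrac15\|\Delta\|_F\le2M\sqrt r\,\mathcal E+\tfrac25\|\Delta\|_F .$$

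Rearranging proves the theorem. □

The following lemma uses barycentric spanners [Awerbuch and Kleinberg, 2008]. It needs no incoherence of the subspace.

**Lemma 5.1.** *Let $V\subseteq\mathbb R^B$ have dimension at most $2r$. There is a set $X\subseteq B$ with $|X|\le2rd$ such that $s_l^2\le(2r+1)\operatorname{dist}(s,V)^2$ for every $d$-sparse $s\in\mathbb R^B$ and every $l\notin X$.*

*Proof.* Consider the rows of a matrix whose columns form a basis of $V$. Choose among them a basis of their span with maximal volume, and remove it. Doing this $d$ times gives disjoint index sets $X^1,\dots,X^d$, possibly empty. Let $X$ be their union.

By Cramer's rule, for each $a$, any row $l\notin X$ is a combination of the rows in $X^a$ with coefficients in $[-1,1]$. If $s_l\ne0$, then $s$ vanishes on some $X^a$. The corresponding relation is a vector $b\perp V$, supported on $\{l\}\cup X^a$, with $b_l=1$ and $\|b\|_2^2\le2r+1$. Thus $|s_l|=|\langle b,s\rangle|\le\|b\|_2\operatorname{dist}(s,V)$. □

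### 5.4 Proof of Theorem 3.5

We need two standard facts. Let $\nu$ be the uniform law on $[-1,1]$. For a compactly supported measure $P$, write $\widehat P(Z)=\int e^{Z^\top s}P(ds)$.

**Lemma 5.2.** *Let $\Lambda$ be a linear functional on polynomials of degree at most $D$, with $|\Lambda f|\le a\max_{[-1,1]}|f|$. Then $\Lambda f=\int fq\,d\nu$ for a function $q$ with $|q|\le(D+1)^2a$.*

*Proof.* Take $q=\sum_{i\le D}(2i+1)(\Lambda\ell_i)\ell_i$, where the $\ell_i$ are the Legendre polynomials. They are bounded by one on $[-1,1]$. □

We combine this with Markov's inequality for polynomials, $\max|f'|\le D^2\max|f|$ on $[-1,1]$.

**Lemma 5.3.** *Let $\Sigma_-\succeq I$ and $\Sigma_+=\Sigma_-+\Delta$ with $\|\Delta\|_2<1$. Let $f_\pm$ be the density of $\mathcal N(0,\Sigma_\pm)*P_\pm$, for compactly supported laws $P_\pm$. Let $\varphi$ be the density of $\mathcal N(0,\Sigma_-)$. For a standard complex Gaussian vector $Z$,*

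$$\int\frac{(f_+-f_-)^2}\varphi\le\mathbb E|G(Z)|^2,\qquad G(Z)=e^{Z^\top\Delta Z/2}\widehat P_+(Z)-\widehat P_-(Z).$$

*Proof.* The function $(f_+-f_-)/\varphi$ lies in $L^2(\varphi)$ because $\Sigma_+\prec2\Sigma_-$. Its Hermite coefficients have generating function $G(\Sigma_-^{-1/2}\,\cdot)$. By Parseval's identity, the left side equals $\mathbb E|G(\Sigma_-^{-1/2}Z)|^2$.

Write $G=\sum_q\langle\mathsf C_q,Z^{\otimes q}\rangle$ with symmetric tensors $\mathsf C_q$. Then $\mathbb E|G(Z)|^2=\sum_qq!\|\mathsf C_q\|_F^2$. Composition with the contraction $\Sigma_-^{-1/2}$ does not increase any of these norms. □

*Proof of Theorem 3.5.* Let $m=\lfloor n/(2r)\rfloor$. Then $m\ge n/(4r)$ and $m\ge50d^2$. We take $L=\lambda\Pi_L$. We fix $r-1$ of its eigenvectors to be flat on disjoint groups of $2m$ coordinates, and vary the remaining eigenvector $u$ on another such group. If $\|u\|_\infty^2\le1/m$, then $L\in\mathcal L$. Let $J$ consist of $m$ coordinates of that group.

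**Step 1: the parametric term.** Take $s_t=0$. Let $u$ equal $\sqrt{(1-a^2)/m}$ on $J$ and $\pm a/\sqrt m$ on the rest of its group. There are at least $e^{m/8}$ sign patterns at pairwise Hamming distance at least $m/4$. The resulting matrices are at Frobenius distance at least $\lambda a/2$, and their Kullback–Leibler divergences are at most $2\kappa a^2$ per sample. Fano's inequality with $a^2=m/(100\kappa T)$ gives the lower bound $\sqrt{n/T}/K$. This settles the case $d=1$.

For the second term of $\mathcal R$, choose a set $I$ of $h\le m$ coordinates in the group, disjoint from $J$. Put

$$u_\pm=\pm\sin\vartheta\,\mathbf 1_I/\sqrt h+\cos\vartheta\,\mathbf 1_J/\sqrt m .$$

For every $0<\delta\le1/(\kappa m)$, some $\vartheta\le\pi/4$ gives $L_\pm\in\mathcal L$ with

$$\Delta=L_+-L_-=\delta(\mathbf 1_I\mathbf 1_J^\top+\mathbf 1_J\mathbf 1_I^\top),\qquad\|\Delta\|_F=\delta\sqrt{2hm}.$$

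We will draw the $s_t$ i.i.d. from laws $P_\pm$ on $\mathcal S$, independently of the Gaussians, so that the two streams are within total variation distance $1/3$. Le Cam's two-point bound then forces an error of at least $\|\Delta\|_F/2$ with probability at least $1/3$. By averaging, the same holds for some deterministic sequence.

**Step 2: the case $d\ge C_2\log T$, for a large constant $C_2$.** Take $h=d^2$. Let $\alpha_l=d/(4h)$ on $I$, $\alpha_l=d/(4m)$ on $J$, and $\alpha_l=0$ elsewhere. Then $\sum_l\alpha_l=d/2$. Put

$$\sigma=\min(S,1),\quad D=\lceil C\log T\rceil,\quad\zeta_0=C\sqrt{\log T},\quad\tau=\frac\sigma{2\kappa(D+1)^4\zeta_0}.$$

Let $v_\pm$ have entries $\mp\tau\alpha_l$ on $I$ and $\tau\alpha_l$ elsewhere. With $\delta=\tau^2/(8m)$, we have

$$L_++v_+v_+^\top=L_-+v_-v_-^\top .\tag{7}$$

Let $\nu_l=(1-\alpha_l)\delta_0+\alpha_l\nu$, where $\delta_0$ is the point mass at zero, and let $|a|\le\tau\zeta_0\alpha_l/\sigma$. By Taylor's formula and Markov's inequality, the functional

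$$f\mapsto\int\big(f(x+a)-f(x)\big)\,\nu_l(dx)$$

has norm at most $2D^2|a|$ on polynomials of degree at most $D$. Lemma 5.2 represents it by a function $q$ with $|q|\le\alpha_l$ and $\int q\,d\nu=0$. So $\nu_{l,a}=\nu_l+q\nu$ is a probability measure on $[-1,1]$. It has mass $1-\alpha_l$ at zero, and its first $D$ moments equal those of $\nu_l$ shifted by $a$.

To define $P_\pm$, draw $\zeta\sim\mathcal N(0,1)$. Then draw the coordinates $s_l/\sigma$ independently from $\nu_{l,a}$ with $a=\zeta v_{\pm,l}/\sigma$. Use $s=0$ instead if $|\zeta|>\zeta_0$ or $\|s\|_0>d$. These events have total probability at most $2e^{-\zeta_0^2/2}+e^{-d/6}$.

Consider two laws on $[-2,2]$ whose first $D$ moments agree. By Lemma 5.3 and Cauchy–Schwarz, their convolutions with $\mathcal N(0,1)$ are within total variation distance $(\sum_{i>D}4^{i+1}/i!)^{1/2}\le C2^{-D}$. Apply this in each coordinate, conditionally on $\zeta$. Under either hypothesis, the law of one sample is then within $1/(10T)$ of the law of

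$$A_\pm z+w+\zeta v_\pm+\sigma b,\qquad b\sim\textstyle\bigotimes_l\nu_l,$$

where $A_\pm A_\pm^\top=L_\pm$ and all terms are independent. By (7), this law is the same for both signs. The two streams are therefore within distance $1/5$, while $\|\Delta\|_F\ge d/(K\sqrt n)$.

**Step 3: the case $2\le d<C_2\log T$.** Take $h=1$, and relabel so that $I=\{0\}$ and $J=\{1,\dots,m\}$. Put

$$k=d-1,\quad g=\frac1{10k},\quad\sigma=\frac{\min(S,1)}{8k},\quad D=\lceil C\log^2T\rceil,$$

$$\theta=\delta\sqrt m=\frac\psi{K_1\sqrt n},\qquad\rho=\frac{(D+1)^8\,\delta m}{g^3\sigma}.$$

Here $K_1$ is a sufficiently large power of $\Theta\log T$. In particular $\rho\le\sigma$, $\theta\le1/8$ and $\delta\le1/(\kappa m)$. Since $\|\Delta\|_F=\sqrt2\,\theta$ and $d\le K$, it remains to construct $P_\pm$.

*Building blocks.* Let $t_0\sim\nu_0:=(1-g)\delta_0+g\nu$, let $t_1\sim\nu$, and let $l$ be uniform on $J$, all independent. Let $\pi_0$ be the law of $\sigma t_0e_0$, and let $\pi_1$ be the law of $\sigma t_0e_0+\rho t_1e_l$.

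Lemma 5.2 gives functions $q_0,q_1$, bounded by $(D+1)^4$, which represent $f\mapsto\int f'd\nu_0$ and $f\mapsto f'(0)$ on polynomials of degree at most $D$. Let $\chi$ be the image, under $(t_0,t_1,l)\mapsto\sigma t_0e_0+\rho t_1e_l$, of the signed measure

$$\frac{\delta m}{\sigma\rho}\,(q_0\nu)\otimes(q_1\nu)\otimes\mathrm{Unif}(J).$$

Then $\chi$ has total mass zero, and $|\chi|\le g^2\pi_1$.

The diagonal Padé polynomials of the exponential are

$$p_a(x)=\sum_{i=0}^ac_{a,i}x^i,\qquad c_{a,i}=\binom ai\frac{(2a-i)!}{(2a)!}\le\binom ai .$$

They satisfy the classical identity

$$e^xp_a(-x)-p_a(x)=\frac{(-1)^ax^{2a+1}}{(2a)!}\int_0^1t^a(1-t)^ae^{tx}\,dt.\tag{8}$$

With products of measures denoting convolution, define

$$P_\pm=\sum_{j=0}^k\binom kj\big(g(\pi_1-\pi_0)\big)^j\sum_{i=0}^{k-j}c_{k-j,i}\,(\mp\chi)^i\,\pi_0^{\,k-j-i}.\tag{9}$$

*These are laws on $\mathcal S$.* Let $\bar\pi=(1-g)\pi_0+g\pi_1$. The terms of (9) with $i=0$ sum to $\bar\pi^k$. We have $\pi_0+g(\pi_0+\pi_1)\le(1+3g)\bar\pi$ and $|\chi|\le g\bar\pi$. So the remaining terms have total mass zero, and their sum is bounded in absolute value by

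$$\big((1+4g)^k-(1+3g)^k\big)\bar\pi^k\le\tfrac12\bar\pi^k .$$

Thus $P_\pm$ are probability measures, and $P_-(\{0\})\ge\frac12(1-g)^{2k}\ge0.4$. A vector in their support uses coordinate $0$ and at most $k$ others, with entries at most $k\sigma\le S$ in absolute value.

*Their transforms nearly agree.* Write

$$b=\widehat\pi_0(Z),\qquad X=\delta Z_0\sum_{l\in J}Z_l=\tfrac12Z^\top\Delta Z,\qquad Y=\frac1m\sum_{l\in J}\Big(\frac{\sinh\rho Z_l}{\rho Z_l}-1\Big).$$

Then $\widehat\pi_1-\widehat\pi_0=bY$ and $|b|\le e^{\sigma|Z_0|}$. In the rest of this step, norms are $L^p$ norms over the complex Gaussian $Z$.

The variable $X$ is $\theta$ times a product of two independent standard complex Gaussians. Hence $\|X\|_p\le p\theta$ for $p\ge2$, and $\|e^{|X|}\|_8\le C$. The summands of $Y$ are independent, and they have mean zero because $\mathbb EZ_l^i=0$ for $i\ge1$. Each is bounded by $\rho^2|Z_l|^2e^{\rho|Z_l|}$. The Marcinkiewicz–Zygmund inequality gives

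$$\|Y\|_{8k}\le Ck^{3/2}\rho^2/\sqrt m\le K\theta^2\sqrt n,$$

where this $K$ does not depend on $K_1$.

By the choice of $q_0$ and $q_1$,

$$\widehat\chi=\delta\sum_{l\in J}\big(Z_0b+R_0(\sigma Z_0)/\sigma\big)\big(Z_l+R_1(\rho Z_l)/\rho\big),$$

with remainders satisfying $|R_0(z)|,|R_1(z)|\le\sum_{i>D}2i^4|z|^i/i!$. Use $\|Z_l^i\|_p\le(pi)^{i/2}$, $\rho\le\sigma\le1/(8k)$ and $\delta m\le1$. This gives

$$\|\widehat\chi-bX\|_{4k}\le(Ck)^C2^{-D}.$$

Let $G=e^X\widehat P_+-\widehat P_-$, and let $G_0$ be the same expression with $\widehat\chi$ replaced by $bX$. Since $c_{a,i}\le\binom ai$,

$$|G-G_0|\le(1+e^{|X|})\,k\,|\widehat\chi-bX|\,\big(|b|+|bY|+|bX|+|\widehat\chi|\big)^{k-1}.$$

The last parenthesis has $L^{4k}$ norm at most $(Ck)^C$. Hölder's inequality and the choice of $D$ give $\|G-G_0\|_2\le(Ck)^{Ck}2^{-D}\le0.01/\sqrt T$.

For the main term, (9) gives

$$G_0=b^k\sum_{j=0}^k\binom kj(gY)^j\big(e^Xp_{k-j}(-X)-p_{k-j}(X)\big).$$

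By (8), $|G_0|\le|b|^k\,e^{|X|}\,|X|\,(|Y|+|X|^2)^k$. Apply Hölder's inequality with each of these four factors in $L^8$:

$$\|G_0\|_2\le C\theta\,(K\theta^2\sqrt n)^k=\frac{CK^k}{K_1^{2k+1}}\cdot\frac{\psi^{2d-1}}{n^{d/2}}\le\frac{0.01}{\sqrt T}.$$

The last step uses $\psi^{2d-1}\le\sqrt{n^d/T}$ and the choice of $K_1$.

The atom of $P_-$ gives $f_-\ge0.4\,\varphi$. By Lemma 5.3, the chi-squared divergence for one sample is at most $\|G\|_2^2/0.4\le0.001/T$. For the whole stream it is at most $e^{0.001}-1$, so the total variation distance is below $1/3$. □

### 5.5 Proof of Theorem 3.6

*Proof.* Put $m=4d+1$, $H=\lceil4/\gamma\rceil$ and $\omega=1/(H(1+S))$. Accumulate the empirical characteristic function at the frequencies

$$j\omega e_i+\mathbf 1_J/m,\qquad0\le j<H,\quad|J|\le m,\quad i\notin J .$$

Let $P$ be the empirical law of the $s_t$, with characteristic function $\phi_P$. The mean of the statistic at a frequency $v$ is $\Phi(v)=e^{-v^\top\Sigma v/2}\phi_P(v)$. By Hoeffding's inequality, with probability at least $1-\beta$ all deviations are at most $\varepsilon=C\sqrt{d\log(2n/(\gamma\beta))/T}$.

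Choose $\Sigma'\in\mathcal C$ and a law $P'$ on $d$-sparse vectors whose transform $\Phi'$ is within $\varepsilon$ of all these statistics. On the event above such a pair exists, and $|\Phi-\Phi'|\le2\varepsilon$ at every chosen frequency. Write $\Delta=\Sigma'-\Sigma$.

**Part 1.** Fix $i$. The Fejér kernel $\sum_{|j|<H}(1-|j|/H)\cos(jx)$ is nonnegative, and it is at least $H/2$ for $|x|\le1/H$. Averaging it at $x=\omega s_i$ under $P$ gives

$$\gamma H/2\le1+H\max_{1\le j<H}|\phi_P(j\omega e_i)|.$$

So some $\xi=j\omega\in[\omega,1]$ has $|\phi_P(\xi e_i)|\ge\gamma/4$.

Suppose $|\Delta_{il}|\ge\delta>0$ for all $l$ in a set $B$ of size $m$ with $i\notin B$. For $b\in\{0,1\}^B$, define

$$F(b)=\phi_P(\xi e_i+b/m)\,\phi_{P'}(b/m),\qquad F'(b)=\phi_{P'}(\xi e_i+b/m)\,\phi_P(b/m).$$

Each is an average of functions that depend on at most $2d$ of the bits. We have

$$\big|\Phi(\xi e_i+b/m)\Phi'(b/m)-\Phi'(\xi e_i+b/m)\Phi(b/m)\big|\le4\varepsilon .$$

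Divide by the Gaussian factor of the second product, which is at least $e^{-3}$. The terms quadratic in $b$ cancel, and we get

$$\Big|e^{\xi^2\Delta_{ii}/2}F(b)\prod_{l\in B}(1+a_lb_l)-F'(b)\Big|\le C\varepsilon,\qquad a_l=e^{\xi\Delta_{il}/m}-1.\tag{10}$$

Here $\omega\delta/(2m)\le|a_l|\le1$.

For functions $f$ of the bit $b_l$, define $\mathsf Y_lf=(f(1)-f(0))/a_l$ and $\mathsf N_lf=f(0)-\mathsf Y_lf$. Then $\mathsf Y_l$ annihilates constants, and $\mathsf N_l$ annihilates $1+a_lb_l$. Evaluation at $b=0$ equals $\bigotimes_l(\mathsf Y_l+\mathsf N_l)$. Let $\Lambda$ be the sum of those terms in its expansion that contain at least $2d+1$ factors $\mathsf Y_l$.

Then $\Lambda F'=0$. Every other term contains at least $2d+1$ factors $\mathsf N_l$, and so annihilates $F\prod_l(1+a_lb_l)$. Hence $\Lambda$ maps this last function to $F(0)=\phi_P(\xi e_i)$. The norm of $\Lambda$ with respect to the supremum norm is at most $\prod_l(5/|a_l|)$. Applying $\Lambda$ to (10) gives

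$$\gamma\le C\varepsilon\,\big(10m/(\omega\delta)\big)^m .$$

This implies $\delta\le\delta_T$.

**Part 2.** We use the incoherence argument of Chandrasekaran et al. [2011] and Hsu et al. [2011]. Split $L'-L=E+N$, where $E$ contains the entries larger than $\delta_T$ in absolute value. By Part 1, $E$ has at most $m$ nonzero entries in each row and column. Put $\ell=\mu^2r/n$ and

$$\mathcal T(Z)=\Pi_LZ+Z\Pi_{L'}-\Pi_LZ\Pi_{L'} .$$

Then $\mathcal T(L'-L)=L'-L$. Both projections have entries at most $\ell$ and row norms at most $\sqrt\ell$. Also $\|E\|_2\le m\|E\|_\infty$ and $\|N\|_2\le n\delta_T$. Therefore

$$\|L'-L\|_\infty\le3\ell m\|L'-L\|_\infty+3\mu^2r\,\delta_T .$$

Since $3\ell m\le1/2$, the claim follows. □

### 5.6 Proof of Theorem 3.7

*Proof.* Choose a uniformly random set $J$ of $m$ coordinates, where $m$ is large in terms of $d,r,\mu$, and let $n_0=m+1$. We have $\mathbb E\|\frac nmU_J^\top U_J-I\|_F^2\le\mu^4r^2/m$. So $U_J^\top U_J\succeq\frac m{2n}I$ with probability at least $0.99$.

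On this event, for each $i\notin J$, the stream restricted to $J\cup\{i\}$ satisfies Section 2.2. Its dimension is $m+1$, its incoherence parameter is $2\mu$, and its eigenvalue parameter is $2n\kappa/m$. Take $m$ large enough that these subproblems meet the dimension conditions of Theorems 3.3, 3.4 and 3.6(2). Those conditions involve only $d,r,\mu$.

Run all the subproblems in parallel, with $\beta=1/(100n)$. On the first half of the stream, obtain each pilot from Theorem 3.6, taking $\mathcal C$ to be the subproblem's covariance class, rescaled to have diagonal at most one. For $T\ge T_0$, each pilot projection is within $1/10$ of the true one. On the second half, run Steps 4 and 5 of Algorithm 1. Each subproblem maintains a number of averages that depends only on $d,r,\mu$.

By Theorems 3.3 and 3.4 and a union bound, with probability at least $0.9$ we obtain every entry of $L_{:,J}$ to accuracy $C'(\log T)^CT^{-1/(4d-2)}$. Take the estimate of $L_{J,J}$ from a single subproblem, so that it has rank at most $r$.

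The matrix $L_{J,J}$ has rank $r$, with smallest nonzero eigenvalue at least $m/(2n\kappa)$. Hence the Nyström identity

$$L=L_{:,J}\,L_{J,J}^{+}\,L_{J,:}$$

holds. Substitute the estimates and return the result in factored form. The pseudoinverse is locally Lipschitz on matrices of rank $r$, with a constant controlled by that eigenvalue bound. This gives the stated error for $T\ge T_0$. □
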